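# A Three-Pattern Lower Bound for Constant Rate and Other Scheduled Approximate Maximum Margin Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Perceptron-like algorithms which cycle through the training set with a margin threshold and an effective learning rate prescribed as non-increasing functions of the number $t$ of updates, the rate decaying no faster than $1/t$. The constant rate algorithm CRAMMA is an example. Let the longest pattern have unit length in the soft margin extended space with parameter $\Delta\le 1/4$. We prove that any such algorithm which obtains a fraction $1-\alpha$ of the maximum margin on all sets of three patterns needs $\Omega(\min\{\alpha^{-2},\Delta^{-1}\alpha^{-3/2}\})$ updates. A suitably tuned CRAMMA attains this order when the number of patterns is bounded and the margin is bounded away from zero. For fixed $\Delta>0$ and a bounded number of patterns we also show that the optimal order for the soft margin objective is $\alpha^{-1}$.

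## 1 Introduction

Several variants of the Perceptron approximate the maximum margin without knowing its value. They start by demanding too large a margin and relax the demand as updates accumulate. In CRAMMA, due to Tsampouka and Shawe-Taylor [13], the threshold falls as a power of the number of updates while the effective learning rate stays fixed. Inseparable data are handled by running the algorithm in the extended space of Freund and Schapire [3], where margin maximisation amounts to solving the 2-norm soft margin problem [12].

The analysis of [13] guarantees a fraction $1-\alpha$ of the maximum margin after $O(\alpha^{-3})$ updates. The best bounds we know for comparable algorithms, namely ALMA [5], aggressive ROMMA [8] and the Perceptron with variable shrinking [10], are $O(\alpha^{-2})$. Faster convergence is available if the margin is known in advance [10] or if one turns to dual coordinate methods [6]. The lower bounds in [10,13] relate the number of updates to the parameters of the algorithm and not to the accuracy it actually achieves. Lower bounds based on sparsity [4] are of order $\alpha^{-1}$ and need a number of patterns which grows with $\alpha^{-1}$.

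Here we determine how far the guarantees of [13] can be improved as functions of the accuracy. Three patterns suffice for a lower bound on a class of algorithms with prescribed monotone schedules. For a bounded number of patterns and a margin bounded away from zero CRAMMA meets this bound. The resulting order is $\alpha^{-2}$ without the soft margin extension and $\alpha^{-3/2}$ with it. Thus the extension, introduced to make the data separable, also changes the speed of convergence and the best choice of parameters. The soft margin objective, which [13] bounds through the margin, needs only order $\alpha^{-1}$ updates.

Section 2 defines the class of algorithms, and Sect. 3 proves the lower bound. The matching analysis of CRAMMA is given in Sect. 4 for the margin and in Sect. 5 for the soft margin objective. We conclude in Sect. 6.

## 2 Scheduled Perceptron-Like Classifiers in the Extended Space

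Let $y_1,\dots,y_m$ be the training patterns, each multiplied by its label. For $\Delta\ge0$ the extended patterns are $x_i=(y_i,\Delta\delta_{1i},\dots,\Delta\delta_{mi})$. We choose units in which $R=\max_i\|x_i\|=1$. The Gram matrix $K$ of the $x_i$ satisfies $K\succeq\Delta^2I$, and every such matrix arises in this way. Everything below depends on the data only through $K$. We therefore call any linearly separable sequence of patterns with $R=1$ and $K\succeq\Delta^2I$ a *$\Delta$-set*. The case $\Delta=0$ is the ordinary hard margin problem. We write $\Gamma$ for the maximum margin with respect to hyperplanes through the origin, $u$ for the optimal unit vector and $a^+=\max\{a,0\}$.

The algorithms start from $u_1=x_1/\|x_1\|$ and are presented with the patterns cyclically. Whenever the current pattern $x$ satisfies $u_t\cdot x\le C_t$ they perform update number $t$,

$$u_{t+1}=(u_t+\eta_tx)/N_t\ ,\qquad N_t=\|u_t+\eta_tx\|\ . \tag{1}$$

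They stop after an epoch without updates. We denote the final value of $t$ by $T$ and the margin of $u_T$ by $\Gamma'$, so that $C_T<\Gamma'\le\Gamma$.

We call the algorithm *scheduled* if the positive sequences $C_t$ and $\eta_t$ are fixed before the data are seen and

$$C_{t+1}\le C_t\ ,\qquad \eta_{t+1}\le\eta_t\ ,\qquad (t+1)\eta_{t+1}\ge t\eta_t\ . \tag{2}$$

CRAMMA$^\epsilon$ has $C_t=\beta t^{-\epsilon}$ and $\eta_t=\eta$. The class also contains MICRA [14], whose rate is a power of $t$, for exponents between $-1$ and $0$. We set

$$\tau_t=\sum_{j<t}\eta_j\ ,\qquad t(c)=\min\{t:C_t<c\}\ .$$

Every convergent run has $T\ge t(\Gamma)$.

Let $z$ be a unit vector with margin $\gamma>0$ and let $e_t=1-u_t\cdot z$. Since $u_t$ is a non-negative combination of patterns, $0\le e_t\le1$. From (1) and $N_t\le1+\eta_tC_t+\eta_t^2/2$ we obtain a variant of the basic estimate of [13],

$$(1+\eta_tC_t)\,e_{t+1}\le e_t+\eta_t\left(C_t-\gamma+\eta_t/2\right)\ . \tag{3}$$

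For $\Delta>0$ the soft margin objective is

$$\mathcal J(w)=\|w\|^2+\Delta^{-2}\|\xi(w)\|^2\ ,\qquad \xi_i(w)=(1-w\cdot y_i)^+\ .$$

Its minimum is $\Gamma^{-2}$ and its minimiser $w^*$ satisfies $u/\Gamma=(w^*,\xi(w^*)/\Delta)$ [12,13]. As in [13], the solution $w$ returned by the algorithm is defined by $u_T/\Gamma'=(w,\xi'/\Delta)$, and then $\xi'_i\ge\xi_i(w)$. We use three measures of its departure from optimality,

$$\frac{\delta\Gamma}{\Gamma}=1-\frac{\Gamma'}{\Gamma}\ ,\qquad \frac{\delta\mathcal J}{\mathcal J}=\Gamma^2\mathcal J(w)-1\ ,\qquad \frac{\delta D}{D}=\frac{\|\xi'\|}{\|\xi(w)\|}-1\ .$$

The last was proposed in [13] as a computable substitute for the first.

## 3 The Three-Pattern Lower Bound

In the following theorem the schedule may depend on both $\alpha$ and $\Delta$.

**Theorem 1.** *There are absolute constants $c,\alpha_0>0$ with the following property. Let $0\le\Delta\le1/4$ and $0<\alpha\le\alpha_0$. Suppose that a scheduled algorithm converges on all $\Delta$-sets of three patterns with $3/4\le\Gamma\le4/5$.*

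1. *If $\delta\Gamma/\Gamma\le\alpha$ on all these sets, then on every training set with $R=1$ and $\Gamma\le3/4$ the algorithm makes at least $c\min\{\alpha^{-2},\Delta^{-1}\alpha^{-3/2}\}$ updates.*
2. *If $\Delta>0$ and $\delta\mathcal J/\mathcal J\le\alpha$ on all these sets, then on every such training set it makes at least $c\,\alpha^{-1}$ updates.*

For $3/4\le\Gamma\le4/5$ and $0<\sigma\le1/2$ let $S(\Gamma,\sigma)$ be the sequence

$$x_0=(\Gamma,0,\sigma)\ ,\quad x_+=(\Gamma,\mu,0)\ ,\quad x_-=(\Gamma,-\mu,0)\ ,\qquad \mu=\sqrt{1-\Gamma^2}\ .$$

Its maximum margin is $\Gamma$, with $u=(1,0,0)$. One eigenvalue of $K$ is $2\mu^2$. The other two have product $2\Gamma^2\sigma^2$ and sum $3\Gamma^2+\sigma^2\le4\Gamma^2$. Hence $K\succeq(\sigma^2/2)I$, and $S(\Gamma,\sigma)$ is a $\Delta$-set whenever $\sigma\ge2\Delta$.

Write $u_t=(p_t,q_t,r_t)$. The coordinate $q_t$ oscillates with an amplitude set by the learning rate. The coordinate $r_t$ records the weight given to $x_0$, a pattern which lies on the margin but does not contribute to $u$. This weight is replenished as long as the threshold exceeds $\Gamma$, and afterwards it decays only slowly.

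Both coordinates reduce the accuracy. For $\sigma\ge2\Delta$,

$$\frac{\delta\Gamma}{\Gamma}\ge\frac{|q_T|+r_T^2}{2}\ ,\qquad \frac{\delta\mathcal J}{\mathcal J}\ge\frac{q_T^2+r_T^2}{2}\ . \tag{4}$$

The first inequality follows from $\Gamma'\le\Gamma p_T-\mu|q_T|$ and $p_T\le1-r_T^2/2$. For the second, strong convexity gives $\mathcal J(w)-\mathcal J(w^*)\ge\|w-w^*\|^2$, and $K-\Delta^2I\succeq K/2$ gives $\|w-w^*\|^2\ge\frac12\|u_T/\Gamma'-u/\Gamma\|^2$.

The vector $u_t$ is a non-negative combination of the patterns with coefficients summing to at least 1, and all entries of $K$ are at least $1/8$. Therefore

$$p_t\ge\Gamma\ ,\qquad |q_t|\le\mu\ ,\qquad 1+\eta_t/8\le N_t\le1+\eta_t\ ,$$

$$r_1\ge\sigma\ ,\qquad r_{t'}\ge r_t\,e^{-(\tau_{t'}-\tau_t)}>0\quad(t\le t')\ . \tag{5}$$

We call an update with $x_+$ or $x_-$ a *side update*. The cyclic order has two consequences.

(a) *Two consecutive updates never both use $x_0$.* If neither $x_+$ nor $x_-$ triggers an update at time $t$, then $\Gamma p_t>C_t$ and $x_0$ does not trigger one either.

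(b) *If two successive side updates both use $x_\pm$, then $\pm q_t<0$ between them.* Take the upper sign. At some intermediate time $t$ the pattern $x_-$ is presented without effect and update $t$ uses $x_0$ or $x_+$. Thus $\Gamma p_t-\mu q_t>C_t\ge\Gamma p_t+\min\{0,\mu q_t\}$, which gives $q_t<0$. An update with $x_0$ preserves the sign of $q_t$.

The next two lemmas concern a convergent run of a scheduled algorithm on $S(\Gamma,\sigma)$.

**Lemma 1.** *Let $0<h\le\sigma^2/7$, $t_1=t(\Gamma+h)$ and $t_2=t(\Gamma-h)<\infty$. If $\eta_{t_1}\le h$, then*

$$r_T\ge(h/\sigma)\,e^{-4-(\tau_{t_2}-\tau_{t_1})}\ .$$

*Proof.* Put $\bar r=h/\sigma\le\sigma/7$, so that $r_1\ge\bar r$. We claim that every presentation of $x_0$ at a time $t<t_1$ leaves $r\ge\bar r$. If there is no update, then $\Gamma+\sigma r_t>C_t\ge\Gamma+h$. If there is one, note that at most two updates have occurred since the previous presentation or the start, with rates at most $3\eta_t$ by (2). By induction $r_t\ge\bar r(1+3\eta_t)^{-2}\ge\bar r(1-6\eta_t)$, and so

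$$r_{t+1}\ge\frac{\bar r(1-6\eta_t)+\eta_t\sigma}{1+\eta_t}\ge\bar r\ .$$

This proves the claim. At most two further updates precede time $t_1$, so $r_{t_1}\ge\bar r(1+3h)^{-2}\ge\bar r/e$. If $T\le t_2$ the lemma follows from (5).

Otherwise let $t_3$ be the last time in $[t_2,T]$ with $r_t\ge\bar r$, or $t_3=t_2$ if there is none. In both cases $r_{t_3}\ge\bar r\,e^{-1-(\tau_{t_2}-\tau_{t_1})}$, and it remains to show that $\tau_T-\tau_{t_3}\le3$.

For $t>t_3$ we have $r_t^2\le h/7$. Since $p_t\ge1-q_t^2-r_t^2$, an update with $x_\pm$ at such a time requires

$$\mp\mu q_t+\Gamma q_t^2>6h/7\ .$$

As $q_t^2\le\mu|q_t|$, this forces $\mp q_t>0$ and $(1+\Gamma)\mu|q_t|>6h/7$. Because $(1+\Gamma)\mu^2<6/7$ we get $|q_t|>h\mu\ge\eta_t\mu$. The update therefore reduces $|q_t|$ by at least $\eta_t\mu$. Updates with $x_0$ do not increase $|q_t|$, so the rates of the side updates after $t_3$ sum to at most 1. By (a), each update with $x_0$ from time $t_3+2$ on immediately follows one of these side updates, whose rate is at least as large. Thus $\tau_T-\tau_{t_3}\le2+2h\le3$. □

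The next lemma rules out a fortunate last step which lands close to $q=0$. From now on $M=30000$.

**Lemma 2.** *If $\eta_T\le2$ and $T\eta_T\ge M\ln 2T$, then $|q_T|\ge\eta_T/M$.*

*Proof.* For $T/2\le t<T$ we have $\eta_T\le\eta_t\le2\eta_T\le4$ and $t\eta_t\ge32$. By (2),

$$1+\frac{\eta_T}{12}\le\frac{1+\eta_t/8}{1+\eta_t/32}\le\frac{N_t\eta_{t+1}}{\eta_t}\le1+2\eta_T\ .$$

Hence $\pi_t=1-\eta_t/(N_t\eta_{t+1})$ satisfies $\eta_T/60\le\pi_t\le\min\{2\eta_T,4/5\}$.

Let $b_t=\pm q_t/(\mu\eta_t)$, with the sign of the most recent side update, and let $\phi_t=\min\{b_t,1-b_t\}$. Then $b_{t+1}=(1-\pi_t)\hat b_t$, where $\hat b_t=b_t$ for an update with $x_0$, $\hat b_t=1-b_t$ for a side update which changes side, and $\hat b_t=1+b_t$ for one which does not. In the last case $b_t<0$ by (b). In all three cases $\hat b_t\ge\phi_t$ and $1-\hat b_t\ge\phi_t$, so

$$b_{t+1}\ge(1-\pi_t)\phi_t\ ,\qquad 1-b_{t+1}\ge(1-\pi_t)\phi_t+\pi_t\ . \tag{6}$$

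If update $t+1$ is a side update, (6) gives $\hat b_{t+1}\ge(1-\pi_t)\phi_t+\pi_t$ and $1-\hat b_{t+1}\ge b_{t+1}\ge(1-\pi_t)\phi_t$. Since $1-b_{t+2}=(1-\pi_{t+1})(1-\hat b_{t+1})+\pi_{t+1}$, we then have

$$\phi_{t+2}\ge(1-\pi_t)(1-\pi_{t+1})\phi_t+\eta_T/300\ .$$

By (a), one of the updates $t+1$ and $t+2$ is a side update. Using (6) for the remaining step we obtain

$$\phi_{t+3}\ge Q_t\phi_t+\frac{\eta_T}{1500}\ ,\qquad 1-6\eta_T\le Q_t\equiv\prod_{j=t}^{t+2}(1-\pi_j)\le e^{-\eta_T/20}\ .$$

It follows that $\phi_{t+3}-\frac1{9000}\ge Q_t(\phi_t-\frac1{9000})$. We apply this $\lfloor T/6\rfloor\ge T/12$ times, ending at $T$. At the starting time $\phi_t\ge-1/\eta_T\ge-T$. Hence

$$\phi_T\ge\frac1{9000}-(2T)^{1-M/240}\ge\frac1{18000}\ .$$

Finally, $|q_T|\ge\mu\eta_T\phi_T$ and $\mu\ge3/5$. □

Together these lemmas force an accurate algorithm to have a small rate while its threshold is still high.

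**Lemma 3.** *Let $\alpha$ be sufficiently small and $\alpha\le a\le\sqrt\alpha$. If a scheduled algorithm converges on every $S(\Gamma,1/2)$ with $|q_T|\le a$ and $r_T\le\sqrt\alpha$, then $\eta_{t(0.77)}\le3Ma$.*

*Proof.* Put $\ell=\ln(1/\alpha)$. Convergence implies that $t(3/4)$ is finite. By (5) each run has $\tau_T\ge\ell/2-1$, and in particular $T\ge2$. It also has $\eta_T\le2$, since a last update with a rate above 2 would leave $|q_T|\ge\mu/3$ or $r_T\ge1/3$. By Lemma 2 each run satisfies

$$\text{(A)}\quad\eta_T\le Ma\qquad\text{or}\qquad\text{(B)}\quad T\eta_T<M\ln2T\ \text{ and }\ T\le\alpha^{-2}\ .$$

Here we used that the first inequality of (B) implies (A) when $T>\alpha^{-2}$. From (2) we have $\tau_t\le t\eta_t(1+\ln t)$. In case (B) this gives $\ell/2-1\le\tau_T\le M(1+\ln T)^2$, and consequently $\tau_T=O(\ell^2)$ and $\eta_T\le e^{-\Omega(\sqrt\ell)}$. In either case $\eta_T=o(\ell^{-3})$.

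Call a time $t$ *late* for $\Gamma$ if $C_t<\Gamma-0.01$ and $\eta_t\le0.01$. Then (3) with $z=u$ shows that the run on $S(\Gamma,1/2)$ has $\tau_T\le\tau_t+200$. If $t\eta_t\ge200$, then $\eta_j\ge200/j$ for $j\ge t$, so $T\le et$ and $\eta_t\le3\eta_T$. If $t\eta_t<200$, then $\tau_t\le200(1+\ln t)$. Thus every late time satisfies

$$\eta_t\le\max\left\{3\eta_T,\ 200\,e^{1-\tau_t/200}\right\}\ . \tag{7}$$

Let $t$ be the first late time for $\Gamma=0.8$. Then $\tau_t\ge\ell/2-201$, so $t>1$ and (7) gives $\eta_t\le\ell^{-3}$. As $\eta_{t-1}\le2\eta_t\le0.01$, minimality implies $t=t(0.79)$.

We may therefore apply Lemma 1 with $h=\ell^{-3}$ to every interval $[\Gamma-h,\Gamma+h]\subset[0.78,0.79]$. Since $r_T\le\sqrt\alpha$, each has $\tau_{t_2}-\tau_{t_1}\ge1$. Summing over adjacent intervals yields $\tau_{t(0.78)}=\Omega(\ell^3)$. This excludes (B) for $\Gamma=0.78$, so (A) holds for that run. The time $t(0.77)$ is late for $\Gamma=0.78$, and (7) completes the proof. □

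*Proof of Theorem 1.* After renaming $\alpha$ we may assume that the relevant deviation is at most $\alpha/2$. In part 1 we set

$$a=\alpha\ ,\qquad\sigma=\max\{2\Delta,\,21M\sqrt\alpha\}\ ,\qquad h=3M\sigma\sqrt\alpha\ .$$

In part 2 we set $a=\sqrt\alpha$, $\sigma=1/2$ and $h=3M\sqrt\alpha$. By (4), all runs on $S(\Gamma,1/2)$ and $S(\Gamma,\sigma)$ end with $|q_T|\le a$ and $r_T\le\sqrt\alpha$. Lemma 3 gives $\eta_{t(0.77)}\le3Ma\le h$. Moreover $h\le\sigma^2/7$ and $h/\sigma\ge e^5\sqrt\alpha$.

By Lemma 1, every interval of length $2h$ in $[0.75,0.77]$ has $\tau_{t_2}-\tau_{t_1}\ge1$. The threshold thus needs at least $1/(3Ma)$ updates to cross it, and

$$t(3/4)-1\ge\left\lfloor\frac1{100h}\right\rfloor\frac1{3Ma}\ .$$

The right-hand side has the stated order in each part. No run on a set with $\Gamma\le3/4$ can stop before time $t(3/4)$. □

*Remark 1.* Consider ALMA$_2$ with the learning rate of [5], run as in [13] on patterns scaled by a common factor. On $S(\Gamma,\sigma)$ its weight vector has unit length from the first update on. It then obeys (1) with $\eta_t=\sqrt{2/(t+1)}$. The first presentation of $x_0$ serves as the initialisation, which affects none of the above arguments. By Lemma 3, achieving $\delta\Gamma/\Gamma\le\alpha$ on all $S(\Gamma,1/2)$ costs it $\Omega(\alpha^{-2})$ updates, however the constant in its threshold is chosen.

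## 4 The Margin Achieved by CRAMMA$^\epsilon$

For CRAMMA$^\epsilon$ we introduce the parameters

$$n=\beta^{1/\epsilon}\ ,\qquad v=\frac1{\eta n}\ .$$

The weight vector forgets its past over about $1/\eta$ updates, and $v$ measures the fall of the threshold during that time. Expanding inequality (13) of [13] for small $\eta$ and $v$ gives $\delta\Gamma/\Gamma=O(\eta+\sqrt v)$. The true order is as follows.

**Theorem 2.** *Fix $m$, $\Gamma_0>0$ and $\epsilon>0$, and let all constants depend on these alone. If $\eta$ and $v$ are sufficiently small, then on every $\Delta$-set of $m$ patterns with $\Gamma\ge\Gamma_0$ CRAMMA$^\epsilon$ converges after $\Theta(n)$ updates with*

$$\frac{\delta\Gamma}{\Gamma}=O\left(\eta+\min\left\{v,\frac{v^2}{\Delta^2}\right\}\right)\ . \tag{8}$$

*For $0\le\Delta\le1/4$ and all sufficiently small $\eta$ and $v$ there is a $\Delta$-set of three patterns with $\Gamma=3/4$ on which this order is attained.*

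Put $s_t=C_t-\Gamma$. While $C_t$ stays between two positive constants we have

$$t=\Theta(n)\ ,\qquad C_t-C_{t+1}=\Theta(\eta v)\ . \tag{9}$$

We shall twice use the following induction. Suppose that

$$Z_{k+1}\le(1-c\eta)Z_k+A\eta g_k\ ,\qquad g_{k+1}\ge(1-c\eta/2)g_k>0\ . \tag{10}$$

Then a bound $Z_k\le A'g_k$ with $A'\ge2A/c$ passes from $k$ to $k+1$. By (9), the condition on $g$ holds for $g=\eta+s^++Lv$ and for $g=\eta+(s^++Lv)^2/\Delta^2$ if $L$ is a large constant. This is so whether $k$ counts updates or epochs.

**Lemma 4.** *Under the assumptions of Theorem 2 the algorithm converges with $s_T\ge-O(\eta+v)$, and $\|u_t-u\|^2=O(s_t^++\eta+v)$ for all $t\le T$.*

*Proof.* Use (3) with $z=u$, so that $e_t=\frac12\|u_t-u\|^2$. While $C_t\ge\Gamma/2$ it gives

$$e_{t+1}\le(1-\eta\Gamma/4)e_t+\eta(s_t^++\eta)\ .$$

The asserted bound on $e_t$ is trivial for $s_t\ge1/2$ and persists by (10). Once $s_t\le-(\eta+v)$ we have $e_t=O(\eta+v)$, and by (3) each update lowers $e_t$ by at least $\eta(\eta+v)/2$. Only $O(1/\eta)$ more updates are possible, during which the threshold falls by $O(v)$. □

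In particular $T=\Theta(n)$. We fix a constant $0<c_1\le1$ such that $s_t\le c_1$ implies $\|u_t-u\|\le\Gamma/2$, and hence $u_t\cdot x_i\ge\Gamma/2$ for all $i$.

Let $\bar u_k$ and $\bar s_k$ be the values of $u_t$ and $s_t$ at the start of epoch $k$. Every epoch except the last contains between 1 and $m$ updates. Define the total violation of the current threshold by

$$F_k(z)=\sum_i(\Gamma+\bar s_k-z\cdot x_i)^+\ .$$

As in the analysis of incremental methods [9], an epoch is an approximate subgradient step for $F_k$. Precisely, if epoch $k$ is not the last, $\bar s_k\le c_1$ and $\|z\|=O(1)$, then

$$(\bar u_{k+1}-\bar u_k)\cdot(\bar u_k-z)\le\eta\left[F_k(z)-F_k(\bar u_k)+O\left(\eta+(\|z\|-1)^+\right)\right]\ . \tag{11}$$

To see this, let $I$ index the patterns which trigger updates in the epoch. The weight vector and the threshold change by $O(\eta)$ during it, so

$$\bar u_{k+1}-\bar u_k=\eta\sum_{i\in I}\left(x_i-(\bar u_k\cdot x_i)\bar u_k\right)+O(\eta^2)\ .$$

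For the same reason $\Gamma+\bar s_k-\bar u_k\cdot x_i$ is at least $-O(\eta)$ for $i\in I$ and at most $O(\eta)$ for $i\notin I$. Thus $\sum_{i\in I}x_i\cdot(\bar u_k-z)\le F_k(z)-F_k(\bar u_k)+O(\eta)$. Each remaining term $-(\bar u_k\cdot x_i)(1-\bar u_k\cdot z)$ is at most $(\|z\|-1)^+$, which proves (11).

Inequality (11) controls the violation on average, whereas we need to control it at a specified epoch. Comparing with earlier iterates, as in [11], would lose a logarithm. Beretta et al. [1] showed that the subgradient method avoids this loss in fixed dimension. The next lemma is a version of that principle which allows the points of comparison to move.

**Lemma 5.** *Let $h>0$ and let $g_{k_0},\dots,g_{k_1}$ satisfy $g_{k+1}\le g_k+h$. Suppose that vectors $d^j_k\in\mathbb R^m$, given for $k_0\le j<k_1$ and $j\le k\le k_1$, satisfy $d^j_j=0$ and*

$$d^{j'}_{k+1}\cdot d^j_{k+1}-d^{j'}_k\cdot d^j_k\le\eta\,(g_{j'}+g_j-2g_k+h)\qquad(j'<j\le k<k_1)\ . \tag{12}$$

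*Then $g_{k_1}\le g_{k_0}+3(m+2)h$.*

*Proof.* Suppose not. For $l=1,\dots,m+2$ let $j_l$ be the last index with $g_{j_l}\le g_{k_0}+3lh$. Then $j_l<k_1$, $g_{j_l}>g_{k_0}+(3l-1)h$ and $g_k\ge g_{j_l}$ for all $k\ge j_l$. For $l'<l$ we have $j_{l'}<j_l$, and the right-hand side of (12) with $j'=j_{l'}$ and $j=j_l$ is negative for all $k\ge j_l$. Hence the $m+2$ vectors $d^{j_l}_{k_1}$ have pairwise negative inner products. In $\mathbb R^m$ there are at most $m+1$ such vectors. □

*Proof of Theorem 2.* Let $E=\eta+v^2/\Delta^2$ and let $B\ge1$ be a constant to be chosen below. If $\Delta=0$ or $v<BE$, then (8) follows from Lemma 4. We therefore assume $BE\le v$, which implies $v/\Delta\le\sqrt v$. Until $B$ is chosen no constant depends on it.

The optimality conditions give $u=\sum_i\omega_ix_i$ with $\omega_i\ge0$ and $\sum_i\omega_i=1/\Gamma$, where $\omega_i>0$ only if $u\cdot x_i=\Gamma$. Let $\omega_{i^*}$ be the largest coefficient, $\lambda_i=\omega_i/\omega_{i^*}\in[0,1]$ and $\Lambda=\sum_i\lambda_i\in[1,m]$. Then $\sum_i\lambda_ix_i=\Lambda\Gamma u$. Using $a^+\ge\lambda_ia$ in the $i$-th term of $F_k$ we get

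$$G_k\equiv F_k(\bar u_k)-\Lambda\bar s_k\ge\Lambda\Gamma(1-\bar u_k\cdot u)\ge\frac\Gamma2\|\bar u_k-u\|^2\ . \tag{13}$$

The extension enters through the following fact. Since $K\succeq\Delta^2I$, for any $b\in\mathbb R^m$ the span of the patterns contains a vector $\zeta$ with $\zeta\cdot x_i=b_i$ and $\|\zeta\|\le\|b\|/\Delta$. This vector is orthogonal to $u$ if $\sum_i\lambda_ib_i=0$.

*Step 1: an epoch with small $G_k$.* Choose $\zeta$ with $\zeta\cdot x_i=1-\Lambda\delta_{ii^*}$, so that $\zeta\perp u$, and put $z_k=u+\bar s_k\zeta$. For $0\le\bar s_k\le c_1\Delta$ we have

$$F_k(z_k)=\Lambda\bar s_k\ ,\qquad\|z_k\|^2=1+O(\bar s_k^2/\Delta^2)\ ,\qquad\|z_{k+1}-z_k\|=O(\eta v/\Delta)\ .$$

By (11), the quantity $Z_k=\|\bar u_k-z_k\|^2$ obeys

$$Z_{k+1}\le Z_k-2\eta G_k+\eta\,O\left(\eta+\bar s_k^2/\Delta^2+\sqrt{Z_k}\,v/\Delta\right)\ .$$

From (13), $G_k\ge\Gamma Z_k/4-O(\bar s_k^2/\Delta^2)$. The term $O(\sqrt{Z_k}\,v/\Delta)$ is at most $\Gamma Z_k/8+O(v^2/\Delta^2)$. Hence

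$$Z_{k+1}\le(1-\eta\Gamma/8)Z_k-\eta G_k+\eta\,O(E+\bar s_k^2/\Delta^2)\ . \tag{14}$$

At the first epoch with $\bar s_k\le c_1\Delta$ we have $\bar s_k\ge c_1\Delta/2$, and so $Z_k=O(1)=O(\bar s_k^2/\Delta^2)$. By (10), $Z_k=O(E+\bar s_k^2/\Delta^2)$ throughout the range. In particular,

$$Z_k=O(E)\quad\text{and}\quad\|\bar u_k-u\|=O(\sqrt E)\qquad\text{for }0\le\bar s_k\le2v\ . \tag{15}$$

There are $\Theta(1/\eta)$ epochs with $v\le\bar s_k\le2v$. Summing (14) over them shows that one of them, $k_0$, has $G_{k_0}=O(E)$.

*Step 2: $G_k$ remains small.* Consider an epoch $j\ge k_0$ with $\bar s_j>0$ and $G_j\le\bar s_j$. Let $f_i=(\Gamma+\bar s_j-\bar u_j\cdot x_i)^+$ and $Q=\sum_i\lambda_if_i$. Arguing as for (13),

$$\Lambda\bar s_j\le Q\le\sum_if_i=F_j(\bar u_j)\le(\Lambda+1)\bar s_j\ .$$

Choose $\zeta^j$ with $\zeta^j\cdot x_i=\Lambda f_i/Q-1$. These numbers lie in $[-1,m]$, so $\|\zeta^j\|=O(1/\Delta)$, and $\zeta^j\perp u$. For $k\ge j$ with $\bar s_k\ge0$ put

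$$z^j_k=\bar u_j+(\bar s_j-\bar s_k)\zeta^j\ ,\qquad d^j_k=\bar u_k-z^j_k\ .$$

With $\vartheta=\Lambda(\bar s_j-\bar s_k)/Q\in[0,1]$ we have $\Gamma+\bar s_k-z^j_k\cdot x_i=(\Gamma+\bar s_j-\bar u_j\cdot x_i)-\vartheta f_i$. Therefore

$$F_k(z^j_k)=(1-\vartheta)F_j(\bar u_j)\le F_j(\bar u_j)-\vartheta Q=G_j+\Lambda\bar s_k\ .$$

By (15), $\bar s_j\le2v$ and $\zeta^j\perp u$ we also have

$$\|z^j_k\|^2=1+O(E)\ ,\qquad\|d^j_k\|=O(\sqrt E)\ ,\qquad\|z^j_{k+1}-z^j_k\|=O(\eta\sqrt E)\ .$$

Inequality (11) now gives $(\bar u_{k+1}-\bar u_k)\cdot d^j_k\le\eta(G_j-G_k+O(E))$. Adding this for two such epochs $j'$ and $j$ gives (12) with $g_k=G_k$ and $h=O(E)$, because all other terms in the increment of the inner product are $O(\eta E)$. Also $G_{k+1}-G_k=O(\eta)$, and all vectors lie in the span of the $m$ patterns.

We now choose $B$ so that $G_{k_0}+3(m+2)h\le BE$. Let $k_1>k_0$ satisfy $\bar s_{k_1}\ge BE$. If $G_j\le BE$ for $k_0\le j<k_1$, then $G_j\le\bar s_j$ for these $j$, and Lemma 5 gives $G_{k_1}\le BE$. By induction, $G_k\le BE$ for all $k\ge k_0$ with $\bar s_k\ge BE$.

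*Step 3: termination.* Let the last epoch with $\bar s_k\ge BE$ start at time $t_1$. It is not earlier than $k_0$, since $\bar s_{k_0}\ge v\ge BE$. At this epoch $\bar s_k=O(E)$ and $F_k(\bar u_k)=O(E)$, so $u_{t_1}$ has margin at least $C_{t_1}-O(E)>0$. We apply (3) with $z=u_{t_1}$, for which $e_{t_1}=0$, and obtain

$$0\le\sum_{t=t_1}^{T-1}\left(C_t-C_{t_1}+O(E)\right)\ .$$

By (9) this forces $(T-t_1)\eta v=O(E)$. Thus $\Gamma'>C_T\ge\Gamma-O(E)$, which proves (8).

*Step 4: attainment.* Take $S(3/4,\sigma)$ with $\sigma^2\ge7v$. If $\eta\le v$, Lemma 1 applies with $h=v$, and $\tau_{t_2}-\tau_{t_1}=O(1)$ by (9). If $\eta\ge v^2$, then $T\eta=\Theta(1/v)$ and $\ln2T=O(\ln(1/v))$, so Lemma 2 applies. Hence

$$r_T=\Omega(v/\sigma)\ \text{ if }\eta\le v\ ,\qquad|q_T|=\Omega(\eta)\ \text{ if }\eta\ge v^2\ . \tag{16}$$

Set $\sigma=\max\{2\Delta,\sqrt{7v}\}$. The first term of (8) dominates when $\eta>v$ and the second when $\eta<v^2$. So (4) and (16) give the matching lower bound in all cases. □

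*Remark 2.* Let $\eta$ and $v$ be small constant multiples of $\alpha$ and $\max\{\alpha,\Delta\sqrt\alpha\}$, respectively. Then $\delta\Gamma/\Gamma\le\alpha$ after $O(\min\{\alpha^{-2},\Delta^{-1}\alpha^{-3/2}\})$ updates. For fixed $m$ and $\Gamma_0$ this matches Theorem 1 jointly in $\alpha$ and $\Delta\le1/4$. Within the class (2), neither a decaying rate nor a different threshold improves the order.

## 5 The Soft Margin Objective

Theorem 2 of [13] gives $\mathcal J(w)\le\Gamma'^{-2}$, and hence the same order of accuracy for the objective as for the margin. We now obtain the exact order for the objective. Let

$$\theta=\Gamma^2\Delta^{-2}\|\xi(w^*)\|^2\in(0,1]$$

be the share of the slack term in the minimum of $\mathcal J$.

**Theorem 3.** *Fix $m$, $\Delta>0$ and $\epsilon>0$, and let all constants depend on these alone. If $\eta$ and $v$ are sufficiently small, then on every $\Delta$-set of $m$ patterns CRAMMA$^\epsilon$ converges with*

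$$\frac{\delta\mathcal J}{\mathcal J}=O(\eta^2+v^2)\ ,\qquad\frac{\delta\Gamma}{\Gamma}=\theta\,\frac{\delta D}{D}+O(\eta^2+v^2)\ . \tag{17}$$

*For $\Delta\le1/4$ the single set $S(3/4,1/2)$ has $\delta\mathcal J/\mathcal J=\Theta(\eta^2+v^2)$ and $\delta\Gamma/\Gamma=\Theta(\eta+v^2)$.*

The proof uses a norm adapted to the patterns. Such norms come from the theory of polyhedral Skorokhod maps [2,7], and we include a construction for completeness.

**Lemma 6.** *Let $\Delta>0$ and $\kappa=\Delta/4$. The span of a $\Delta$-set of $m$ patterns carries a norm with $\|d\|\le\|d\|_*\le\sqrt2\|d\|$ and the following property. For each $d\ne0$ there is a vector $\nu$ such that $\nu\cdot d=\|d\|_*$ and $\nu\cdot d'\le\|d'\|_*$ for all $d'$. Moreover, whenever $\nu\cdot x_i\ne0$ the number $d\cdot x_i$ has the same sign and $|d\cdot x_i|\ge\kappa^m\|d\|_*/2$.*

*Proof.* For $I\subseteq\{1,\dots,m\}$ let $P_I$ be the projection orthogonal to all $x_i$ with $i\in I$. Define

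$$\|d\|_*=\max_I\rho_{|I|}\|P_Id\|\ ,\qquad\rho_k^2=1+\kappa^{2(m-k)}\ .$$

Let $I$ attain the maximum, $k=|I|$, $p=P_Id$ and $\nu=\rho_kp/\|p\|$. Only the last assertion needs proof. If $\nu\cdot x_i\ne0$, then $i\notin I$ and $\|P_Ix_i\|\ge\Delta$. Comparing $I$ with $I\cup\{i\}$ gives

$$(p\cdot x_i)^2\ge\Delta^2\left(1-\rho_k^2/\rho_{k+1}^2\right)\|p\|^2\ge4\kappa^{2(m-k)}\|p\|^2\ .$$

On the other hand, $\|d\|\le\rho_k\|p\|$ gives $\|d-p\|\le\kappa^{m-k}\|p\|$. Thus $d\cdot x_i$ has the sign of $p\cdot x_i$ and modulus at least $\kappa^{m-k}\|p\|$. □

*Proof of Theorem 3.* Since $\Gamma\ge\Delta/\sqrt m$, the results of Sect. 4 apply. Put $\psi_t=s_t^++\eta+v$. We first show that

$$u_t\cdot x_i\ge\Gamma-O(\psi_t)\qquad\text{for all }i\text{ and }t\le T\ . \tag{18}$$

This is trivial if $s_t\ge c_1/2$. Otherwise let $t$ belong to epoch $k_1$. By (9) there are $\lceil1/\eta\rceil$ immediately preceding epochs, all with $\bar s_k\le s_t+O(v)\le c_1$. For them (11) with $z=u$ gives

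$$\|\bar u_{k+1}-u\|^2\le\|\bar u_k-u\|^2-2\eta F_k(\bar u_k)+O(\eta\psi_t)\ .$$

Summing and using Lemma 4 we find one of them, $k_0$, with $F_{k_0}(\bar u_{k_0})=O(\psi_t)$. The threshold decreases, so $F_k(\bar u_j)\le F_j(\bar u_j)$ for $k\ge j$. By (11), Lemma 5 therefore applies with $g_k=F_k(\bar u_k)$, $d^j_k=\bar u_k-\bar u_j$ and $h=O(\eta)$. It gives $F_{k_1}(\bar u_{k_1})=O(\psi_t)$. As $u_t=\bar u_{k_1}+O(\eta)$, (18) follows.

Now let $d_t=u_t-u$ and consider an update with the pattern $x$ at a time with $s_t\le c_1$. Then $N_t\ge1+\eta\Gamma/2$ and

$$N_td_{t+1}=d_t+\eta x-(N_t-1)\sum_i\omega_ix_i\ . \tag{19}$$

The misclassification condition gives $d_{t+1}\cdot x\le O(\psi_t)$, and (18) gives $d_{t+1}\cdot x_i\ge-O(\psi_t)$ whenever $\omega_i>0$. Suppose that $\|d_{t+1}\|_*$ exceeds a sufficiently large constant multiple of $\psi_t$. The vector $\nu$ which Lemma 6 associates with $d_{t+1}$ then satisfies $\nu\cdot x\le0$ and $\omega_i\,\nu\cdot x_i\ge0$ for all $i$. The inner product of (19) with $\nu$ yields $N_t\|d_{t+1}\|_*\le\|d_t\|_*$. In every case, therefore,

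$$\|d_{t+1}\|_*\le\max\left\{\frac{\|d_t\|_*}{1+\eta\Gamma/2},\ O(\psi_t)\right\}\ .$$

At the first time with $s_t\le c_1$ we have $\|d_t\|_*=O(1)=O(\psi_t)$. By (9) and $s_T<0$ we also have $\psi_t=O(\eta+v+(T-t)\eta v)$. Iterating, we obtain $\|u_T-u\|=O(\eta+v)$.

It follows that $u_T/\Gamma'-u/\Gamma$, $w-w^*$ and $\xi(w)-\xi(w^*)$ are all $O(\eta+v)$. The function $\mathcal J$ has a Lipschitz gradient which vanishes at $w^*$. This proves the first relation in (17).

For the second we multiply the identity $\Gamma'^{-2}=\mathcal J(w)+\Delta^{-2}(\|\xi'\|^2-\|\xi(w)\|^2)$ by $\Gamma^2$ and get

$$\left(1-\frac{\delta\Gamma}{\Gamma}\right)^{-2}-1=\frac{\delta\mathcal J}{\mathcal J}+\left(\theta+O(\eta+v)\right)\left[\left(1+\frac{\delta D}{D}\right)^2-1\right]\ .$$

Here $\theta=\Delta^2\sum_i\omega_i^2\ge\Delta^2/m$. Both terms on the right are non-negative, so $\delta D/D=O(\delta\Gamma/\Gamma)$. Expanding gives

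$$\frac{\delta\Gamma}{\Gamma}\left(1+O(\eta+v)\right)=\theta\,\frac{\delta D}{D}+\frac12\,\frac{\delta\mathcal J}{\mathcal J}\ , \tag{20}$$

which completes the proof of (17). The statements about $S(3/4,1/2)$ follow from (8) and (17) together with (4) and (16) for $\sigma=1/2$. □

*Remark 3.* Taking $\eta$ and $v$ to be small multiples of $\sqrt\alpha$ gives $\delta\mathcal J/\mathcal J\le\alpha$ after $O(\alpha^{-1})$ updates. This matches part 2 of Theorem 1. The constants provided by the proof of Theorem 3 grow exponentially with $m$.

*Remark 4.* In [13] the rate is $\eta=\eta_0\beta^{-\delta}$ with $0<\epsilon\delta<1$ and $\beta\to\infty$. Then $\eta=\Theta(n^{-\epsilon\delta})$ and $v=\Theta(n^{\epsilon\delta-1})$. Table 1 lists the resulting best choices of $\epsilon\delta$.

**Table 1.** Accuracy of CRAMMA$^\epsilon$ after $\Theta(n)$ updates. The last three rows are exact worst-case orders over sets of at most $m\ge3$ patterns with $\Gamma\ge\Gamma_0$, for fixed $m$, $0<\Gamma_0\le3/4$ and $\Delta\le1/4$.

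| Quantity | Order | Best $\epsilon\delta$ | Resulting accuracy |
|---|---|---|---|
| Bound on $\delta\Gamma/\Gamma$ from [13] | $\eta+\sqrt v$ | $1/3$ | $n^{-1/3}$ |
| $\delta\Gamma/\Gamma$ for $\Delta=0$ | $\eta+v$ | $1/2$ | $n^{-1/2}$ |
| $\delta\Gamma/\Gamma$ for $\Delta>0$ | $\eta+v^2$ | $2/3$ | $n^{-2/3}$ |
| $\delta\mathcal J/\mathcal J$ for $\Delta>0$ | $\eta^2+v^2$ | $1/2$ | $n^{-1}$ |

*Remark 5.* The soft margin experiment of [13], which has $\epsilon\delta=1/2$, found $\delta D/D$ to be close to $\delta\Gamma/\Gamma$. By (17), for $\epsilon\delta<2/3$ the difference between $\theta\,\delta D/D$ and $\delta\Gamma/\Gamma$ is $o(\eta)$, while the worst-case order of $\delta\Gamma/\Gamma$ is $\eta$. The restriction on $\epsilon\delta$ is sharp. By (20) and the last statement of Theorem 3, on $S(3/4,1/2)$ the ratio of these two quantities tends to 1 if and only if $v^2=o(\eta)$, that is, if and only if $\epsilon\delta<2/3$.

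## 6 Conclusions

We showed that three patterns limit the accuracy of every scheduled algorithm in two ways. Two support vectors force the learning rate to be small, and a third pattern lying on the margin forces the threshold to fall slowly. For a bounded number of patterns and a fixed extension parameter $0<\Delta\le1/4$ these are the only limitations up to constant factors. CRAMMA then reaches accuracy $\alpha$ after order $\alpha^{-3/2}$ updates for the margin and order $\alpha^{-1}$ for the soft margin objective, and both orders are optimal in the class. The sharp dependence on the number of patterns and on the size of the margin remains open.

## References

1. Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026)
2. Dupuis, P., Ishii, H.: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics and Stochastics Reports **35** (1991) 31–62
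3. Freund, Y., Schapire, R.E.: Large margin classification using the perceptron algorithm. Machine Learning **37**(3) (1999) 277–296
4. Gärtner, B., Jaggi, M.: Coresets for polytope distance. In SoCG 2009 (2009) 33–42
5. Gentile, C.: A new approximate maximal margin classification algorithm. Journal of Machine Learning Research **2** (2001) 213–242
6. Hsieh, C.-J., Chang, K.-W., Lin, C.-J., Keerthi, S.S., Sundararajan, S.: A dual coordinate descent method for large-scale linear SVM. In ICML 2008 (2008) 408–415
7. Krejčí, P., Vladimirov, A.: Lipschitz continuity of polyhedral Skorokhod maps. Zeitschrift für Analysis und ihre Anwendungen **20**(4) (2001) 817–844
8. Li, Y., Long, P.M.: The relaxed online maximum margin algorithm. Machine Learning **46** (2002) 361–387
9. Nedić, A., Bertsekas, D.P.: Incremental subgradient methods for nondifferentiable optimization. SIAM Journal on Optimization **12**(1) (2001) 109–138
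10. Panagiotakopoulos, C., Tsampouka, P.: The role of weight shrinking in large margin perceptron learning. arXiv:1205.4698 (2012)
11. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In ICML 2013 (2013) 71–79
12. Shawe-Taylor, J., Cristianini, N.: Further results on the margin distribution. In COLT'99 (1999) 278–285
13. Tsampouka, P., Shawe-Taylor, J.: Constant rate approximate maximum margin algorithms. ECML 2006, LNAI **4212** (2006) 437–448, Springer-Verlag
14. Tsampouka, P., Shawe-Taylor, J.: Approximate maximum margin algorithms with rules controlled by the number of mistakes. In ICML 2007 (2007)
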